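# Instance-Optimal Balancing under Source–Target Covariance Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-calibrated balancing tunes a ridge correction of given base weights by the conditional prediction risk of the counterfactual mean, and leaves the base weights to the analyst. We ask whether one rule can asymptotically match, at every design, all balancing methods that are invariant under rigid motions of the covariates. For Gaussian covariates under proportional asymptotics, the answer depends on the number of groups. Such a rule exists when the unknown control and treated covariances have common principal axes and the mean shift is spectrally diffuse. It uses a vanishing fraction of additional covariate vectors and can improve on ridge-augmented mean balancing by an arbitrarily large factor. If a third group with the same axes is observed, or if the two covariances need not commute, every rule can be beaten by an arbitrarily large factor. The cause is a threshold in the dimension of the joint spectrum. Common principal axes cannot be recovered from two samples of size $o(p\log p)$, but for a well-spread spectrum they can be recovered from three samples of size $O(p)$.

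## 1 Introduction

Estimating a treatment effect on the treated requires the mean outcome that the treated would have had without treatment. Balancing methods estimate it by a weighted average of control outcomes. The analyst can choose among entropy balancing (Hainmueller, 2012), stable balancing (Zubizarreta, 2015), propensity weights, and regression-augmented versions of each. These methods can disagree substantially when the number $p$ of covariates is comparable to the sample sizes.

Yang et al. (2026) compare such methods through a single conditional prediction risk. Their risk-calibrated balancing (RCB) adds a ridge correction to arbitrary base weights and selects the penalty by estimating that risk. This finds the best point on one path, but the path depends on the base weights. We ask whether that choice can be removed: *is there one rule whose risk, at every design, is asymptotically no larger than that of any other?* We call such a rule instance optimal. Competitors must be restricted in some way, since a rule could have the true target mean built in. We require only that their weights do not change when the covariate space is rotated or translated.

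Unequal covariances create two obstacles. *First*, the two sample covariance matrices do not commute, even when the population matrices do, so there is no single eigenbasis in which to reduce the problem. *Second*, invariance may cease to be a restriction. If the covariance matrices reveal a coordinate system, an invariant rule can locate it and then use built-in knowledge of the shift. Instance optimality thus depends on whether the data reveal their own axes.

### 1.1 Contribution

There are three main results.

(a) **Spectral universality.** For two commuting covariances, no invariant statistic that is Lipschitz in the mean shift distinguishes a diffuse shift from a Gaussian vector with the same spectral profile (Theorem 1). The bound is finite-sample and places no regularity condition on the spectrum.

(b) **An instance-optimal rule.** One rule, which knows neither the axes nor the eigenvalues, matches every invariant rule (Theorem 2). Competitors may be discontinuous, use both samples in full, and be tailored to the true parameters. The gain over RCB can be arbitrarily large (Proposition 2).

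(c) **A threshold between two and three groups.** Individual axes cannot be recovered from two commuting covariances. They can be recovered from three, or from two that do not commute (Theorem 3). In both of the latter settings, no instance-optimal rule exists (Theorem 4).

### 1.2 Related work

The risk criterion and the ridge path come from Yang et al. (2026), whose oracle inequality concerns the penalty for fixed base weights. Athey et al. (2018) and Hirshberg and Wager (2021) optimise worst-case error over outcome classes, and Bruns-Smith et al. (2025) express augmented balancing as a single regression. Lu (2026) studies minimax rates for a linear functional with known loading and fixed dense coefficients. Here the coefficients are random, and the difficulty is that the loading is a noisy target mean.

For an isotropic normal mean, James–Stein shrinkage asymptotically matches the best equivariant estimator (Beran, 1996). With unknown covariance, Chételat and Wells (2012) prove domination results and Bodnar et al. (2019) optimise scalar shrinkage. Equivariant oracles for covariance estimation are studied by Ledoit and Péché (2011) and Donoho et al. (2018), and are represented as Haar-prior Bayes rules by Yekutieli et al. (2026). These works concern one covariance matrix. Common principal components are due to Flury (1984), whose asymptotic theory holds $p$ fixed (Flury, 1986). We know of no earlier result separating two groups from three.

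Our rotation lemma adapts the averaging over dyadic scales behind Voiculescu's (1979) theorem that a normal operator is diagonal up to a small Hilbert–Schmidt perturbation. We use it as in the relative-entropy proof of the Mermin–Wagner theorem (Fröhlich and Pfister, 1981). Selecting a stage at which further data barely change a posterior follows Montanari (2008), and using a log-density as a Lipschitz test function follows Polyanskiy and Wu (2016).

The three-group estimator is a real form of the spectral localiser (Loring, 2015), analysed by a bootstrap of the kind used for local laws (Erdős et al., 2009). Related effects are the stability of three-dimensional semimetals under weak disorder (Fradkin, 1986) and localisation where a spectral density vanishes (Lee and Schnelli, 2016). The noncommuting example is a quantum expander of the type in Harrow (2008).

## 2 Causal Setup and Invariant Balancing Rules

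### 2.1 Counterfactual mean and conditional prediction risk

Let $X_0\in\mathbb R^{n_0\times p}$ and $X_1\in\mathbb R^{n_1\times p}$ hold the control and treated covariates, with population means $\nu_0,\nu_1$. We adopt the predictive model of Yang et al. (2026, Section 3.1). The control outcomes are $y_0=\alpha_0\mathbf 1+X_0\beta+\varepsilon$. The coefficient $\beta$ is independent of the covariates, with mean zero and covariance $(r^2/p)I$. The noise is conditionally centred with covariance $\sigma_0^2I$, and $r^2,\sigma_0^2>0$ are fixed.

Weights $\gamma$ are *normalised* if $\mathbf 1^\top\gamma=1$. For normalised weights computed from the covariates, the conditional mean squared error of $\gamma^\top y_0$ for the counterfactual mean $\alpha_0+\nu_1^\top\beta$ is
$$
R_n(\gamma)=\frac{r^2}{p}\|X_0^\top\gamma-\nu_1\|^2+\sigma_0^2\|\gamma\|^2. \tag{1}
$$
As in that paper, we also evaluate (1) at weights tuned with estimated variance components.

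Let $X_0^c$ be the centred control design and $S_0=(X_0^c)^\top X_0^c/n_0$. Write $\nu_\Delta=\nu_1-\nu_0$, $e_0=\bar x_0-\nu_0$ and $\epsilon_1=\bar x_1-\nu_1$. The shift to be corrected and the observed shift are
$$
\theta=\nu_1-\bar x_0=\nu_\Delta-e_0,\qquad d=\bar x_1-\bar x_0=\theta+\epsilon_1 .
$$
With $\lambda_*=p\sigma_0^2/(n_0r^2)$, define for $t\in\mathbb R^p$
$$
\gamma[t]=n_0^{-1}\mathbf 1+n_0^{-1}X_0^c(S_0+\lambda_*I)^{-1}t .
$$

**Proposition 1 (Reduction to shift estimation).** *For every $t\in\mathbb R^p$, the following hold.*

*(a) The risk of $\gamma[t]$ is*
$$
\frac{\sigma_0^2}{n_0}\{1+\theta^\top(S_0+\lambda_*I)^{-1}\theta\}+\frac{r^2}{p}(t-\theta)^\top S_0(S_0+\lambda_*I)^{-1}(t-\theta),
$$
*and the first term is the minimum of $R_n$ over normalised weights.*

*(b) If $\gamma$ is normalised and $u$ is a unit vector parallel to $(X_0^c)^\top(\gamma-\gamma[t])$, then*
$$
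R_n(\gamma)\ge R_n(\gamma[t])-\frac{r^2}{p}\{u^\top(t-\theta)\}^2 .
$$

Part (a) is the usual best linear prediction identity (Henderson, 1975). Under proportional asymptotics with bounded spectra, its first term dominates at $t=d$ whenever $\|\nu_\Delta\|\to\infty$, so $\gamma[d]$ is then first-order optimal. The question therefore concerns bounded shifts, which Yang et al. (2026) index by $\eta=1$.

### 2.2 Invariant rules

**Assumption 1 (Gaussian design).** *All covariate vectors are independent. Those in group $t$ have law $\mathcal N(\nu_t,\Sigma_t)$, where $c_\Sigma I\preceq\Sigma_t\preceq C_\Sigma I$ for known constants $0<c_\Sigma<C_\Sigma$.*

The *contrasts* of a sample are its combinations along a fixed orthonormal basis of $\mathbf 1^\perp$. They are independent $\mathcal N(0,\Sigma_t)$ vectors and are independent of the sample mean.

**Definition 1 (Invariant rule).** *An invariant rule is a measurable map from the covariate samples to normalised control weights that is unchanged when one rigid motion $x\mapsto Ox+b$ is applied to every covariate vector.*

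Examples include entropy balancing, $\ell_2$ balancing, ridge-penalised logistic weighting with an intercept, radial-kernel balancing, and their ridge augmentations. An invariant rule is a function of the contrasts and the mean differences. Its definition may involve the true parameters as constants.

## 3 Spectral Universality for Two Groups

Suppose that $\Sigma_0$ and $\Sigma_1$ commute. Let $w_1,\dots,w_p$ be common orthonormal eigenvectors, with eigenvalue pairs $s_j\in\mathbb R^2$. Fix a half-open square of side $2C_\Sigma$ containing $[c_\Sigma,C_\Sigma]^2$, and let $\mathcal Q_\ell$ be its dyadic partition into $4^\ell$ squares. For each square $Q$, put $P_Q=\sum_{j:s_j\in Q}w_jw_j^\top$.

Let the rows of $W$ be $n$ independent contrasts from the two groups. A *test function* is a measurable $f(W,v)$ that is 1-Lipschitz in $v$ and satisfies $f(WO^\top,Ov)=f(W,v)$ for all orthogonal $O$.

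**Theorem 1 (Spectral universality).** *Suppose Assumption 1 holds and $\Sigma_0\Sigma_1=\Sigma_1\Sigma_0$. Let $\nu\in\mathbb R^p$, and let $g\sim\mathcal N(0,\Gamma)$ be independent of $W$. For every test function $f$ and integer $L\ge1$,*
$$
\mathbb E\big|f(W,\nu)-\mathbb E\{f(W,g)\mid W\}\big|\le\Big\{\sum_{Q\in\mathcal Q_L}\big(\|P_Q\nu\|-\sqrt{\operatorname{tr}P_Q\Gamma}\big)^2\Big\}^{1/2}+C\|\Gamma\|_{\rm op}^{1/2}\Big(\sqrt{\frac nL}+2^L\Big), \tag{2}
$$
*where $C$ depends only on $c_\Sigma$ and $C_\Sigma$.*

The first term compares the energy of $\nu$ and $g$ in each square. If $\|\Gamma\|_{\rm op}=O(1/p)$, the second can be made to vanish whenever $n=o(p\log p)$. Finer features of $\nu$, such as sparsity along the axes, are then invisible to test functions.

**Assumption 2 (Common axes and diffuse shift).** *As $p\to\infty$, the following hold.*

*(a) The ratios $p/n_0$ and $p/n_1$ stay in a compact subset of $(0,\infty)$.*

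*(b) $\Sigma_0$ and $\Sigma_1$ commute, and $p^{-1}\sum_j\delta_{s_j}$ converges weakly to a measure $H$.*

*(c) $\sum_j(w_j^\top\nu_\Delta)^2\delta_{s_j}$ converges weakly to a finite measure with a density $h$ relative to $H$.*

The measure $H$ is arbitrary. Part (c) allows a shift supported on a vanishing fraction of the axes, provided those axes are spread over the spectrum.

**Corollary 1 (Gaussian replacement of the shift).** *Under Assumptions 1 and 2, let $n=O(p)$, $\nu=\nu_\Delta$ and $\Gamma=\psi(\Sigma_0,\Sigma_1)^2/p$ for a fixed polynomial $\psi$. Uniformly over test functions, the left side of (2) is at most $\|\psi-\sqrt h\|_{L^2(H)}+o(1)$.*

## 4 Instance-Optimal Balancing

### 4.1 The balancing rule

The rule learns a small space of candidate corrections from both covariance matrices, then minimises an estimate of (1) over that space. Rescale the covariates so that $C_\Sigma=1$, and put $D=\lceil\log\log p\rceil$ and $m=\lceil p/\log p\rceil$.

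We use auxiliary covariate vectors, without outcomes. They supply $D^3$ *stages*, each with $D$ independent batches of $m$ contrasts from each group. They also supply a separate evaluation fold of $m$ treated vectors, with mean $\bar x_{1,\rm E}$. Their total number is $O(D^4m)=o(p)$. Let $\mathcal W_j$ collect the contrasts of $X_0$, $X_1$ and the first $j$ stages.

Let $\Omega$ be the set of $2\times p$ arrays with entries in $[c_\Sigma,1]\cap p^{-3}\mathbb Z$. For $\omega\in\Omega$, let $M^\omega_{ab,j}$ be the posterior mean of $\Sigma_0^a\Sigma_1^b$ given $\mathcal W_j$ under the prior $\Sigma_t=U\operatorname{diag}(\omega_t)U^\top$, with $U$ Haar distributed.

**Algorithm 1 (Instance-optimal balancing).**

*Input:* the two samples, the auxiliary covariates, and estimates $\widehat r^2,\widehat\sigma_0^2>0$.

1. For $0\le j<D^3$ and $0\le a,b\le D$, multiply the covariance matrices of $a$ control batches and $b$ treated batches from stage $j+1$.
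2. Let $\widehat M_{ab,j}$ be the matrix $M^\omega_{ab,j}$ closest to that product in Frobenius norm, with ties broken by a fixed order on $\Omega$.
3. Let $\mathcal K$ be the span, over all $j$, of the vectors obtained by applying to $d$ a product of at most $D$ matrices from $\{S_0\}\cup\{\widehat M_{ab,j}\}_{a,b}$.
4. Return the minimiser $\widehat\gamma$ over $\mathcal A=\{n_0^{-1}(\mathbf 1+X_0^ct):t\in\mathcal K\}$ of
$$
\frac{\widehat r^2}{p}\|X_0^\top\gamma-\bar x_{1,\rm E}\|^2+\widehat\sigma_0^2\|\gamma\|^2 .
$$

### 4.2 Optimality and comparison with ridge augmentation

**Theorem 2 (Instance optimality).** *Suppose Assumptions 1 and 2 hold and $(\widehat r^2,\widehat\sigma_0^2)$ is consistent. For every $\varepsilon>0$,*
$$
\sup_{\gamma}\ \mathbb P\{R_n(\widehat\gamma)>(1+\varepsilon)R_n(\gamma)\}\to0,
$$
*where the supremum is over all invariant rules $\gamma(X_0,X_1)$.*

The spectral quasi-likelihood estimator of Yang et al. (2026, Section 4.1) gives consistency under their moment conditions. The auxiliary vectors can be set aside from the original data. The theorem then says that no invariant rule can improve on the risk of $\widehat\gamma$ by a fixed proportion while using a fixed proportion fewer observations.

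The proof also identifies the form of optimal weights. Up to an arbitrarily small relative loss they are $\gamma[Fd]$, where the matrix $F$ depends on the data only through the contrasts. Nonlinear dependence on the observed shift, as in entropy or logistic weights, therefore brings no first-order gain. The treated covariance, however, can matter greatly.

**Proposition 2 (Gain over mean balancing).** *For every $\kappa>1$, there is a design satisfying Assumptions 1 and 2 with the following property. If $\widehat\gamma$ is as in Theorem 2, and $\gamma$ is an invariant rule that uses $X_1$ only through the means of two fixed folds, then $\mathbb P\{R_n(\gamma)\ge\kappa R_n(\widehat\gamma)\}\to1$.*

This covers ridge augmentation of any invariant base weights computed from $X_0$ and a pilot target mean. By a union bound, it also covers RCB with the best penalty from any fixed finite grid.

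## 5 Limits of Instance Optimality

### 5.1 Recovery of principal axes

An *axis estimator of rank $K$* is a family of orthogonal projections $\widehat P_1,\dots,\widehat P_p$ of rank at most $K$, computed from the contrasts. Rotating the data by $O$ must replace $\widehat P_j$ by $O\widehat P_jO^\top$. As in Definition 1, the true parameters may enter as constants. The *accuracy* for an orthonormal basis $(w_j)$ is $p^{-1}\sum_j\mathbb E\|\widehat P_jw_j\|^2$.

**Theorem 3 (Two groups versus three).** *Under Assumption 1, the following hold.*

*(a) If $(w_j)$ is a common eigenbasis of $\Sigma_0,\Sigma_1$ and $n_0+n_1=o(p\log p)$, every axis estimator of bounded rank based on these two groups has accuracy tending to zero.*

*(b) Let $p$ be a cube, and let $\Sigma_0,\Sigma_1,\Sigma_2$ have common eigenvectors $(w_j)$ whose eigenvalue triples form a cubic lattice of spacing $p^{-1/3}$ in $[1,2]^3$. There are absolute constants $K,C$ with the following property. For every sufficiently small $\phi>0$ and all large $p$, some axis estimator of rank $K$, using $\lceil p/\phi\rceil$ contrasts per group, has accuracy at least $1-C\sqrt\phi$.*

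*(c) Along a sequence of dimensions, the conclusion of (b) also holds for the standard basis and two groups with certain noncommuting covariances $I\preceq\Sigma_0,\Sigma_1\preceq CI$.*

A heuristic explains the threshold. First-order perturbation theory gives the $j$th jointly estimated axis a squared error of order $n^{-1}\sum_{k\ne j}\|s_j-s_k\|^{-2}$. For a lattice, the sum has order $p^2$ on a line, $p\log p$ in the plane, and $p$ in three dimensions.

### 5.2 Nonexistence of an optimal rule

**Theorem 4 (Failure of instance optimality).** *Fix $\kappa>1$, and take the covariances of Theorem 3(b) or 3(c). There are sample sizes proportional to $p$ with the following property. Let $\gamma$ be any sequence of weighting rules, invariant or not, that may know the covariances and use up to $n_1$ auxiliary vectors per group. Then there are bounded mean shifts and invariant rules $\gamma'$ such that*
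$$
\liminf_{p\to\infty}\mathbb P\{R_n(\gamma)\ge\kappa R_n(\gamma')\}\ge\tfrac12 .
$$
*In the three-group setting, the shifts can be chosen so that the control and treated groups satisfy Assumption 2.*

The third group could be another treatment arm, and its distribution does not involve $\nu_1$. Even so, Theorems 2 and 4 together show that its covariates can let an invariant rule beat every invariant two-group rule by any prescribed factor.

## 6 Discussion

For a binary treatment with common principal axes and a diffuse shift, the choice among invariant balancing methods has an asymptotically best answer. That answer rests on the inability of two samples to reveal their axes, which is special to joint spectra of dimension at most two.

Theorem 2 has limitations. Algorithm 1 searches an exponentially large set, so it establishes existence and is not a practical method. We do not know whether a polynomial-time rule can replace it, or whether the auxiliary sample and Assumption 2(c) can be removed. The proofs use Gaussian covariates throughout. Theorem 4 shows that commutativity cannot simply be dropped, but it does not characterise the noncommuting pairs that admit an optimal rule.

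## References

Athey, S., Imbens, G. W., and Wager, S. (2018). Approximate residual balancing. *J. R. Stat. Soc. B*, 80, 597–623.

Bekka, B., de la Harpe, P., and Valette, A. (2008). *Kazhdan's Property (T)*. Cambridge University Press.

Beran, R. (1996). Stein estimation in high dimensions: a retrospective. In *Research Developments in Probability and Statistics*, 91–110. VSP.

Bodnar, T., Okhrin, O., and Parolya, N. (2019). Optimal shrinkage estimator for high-dimensional mean vector. *J. Multivariate Anal.*, 170, 63–79.

Bruns-Smith, D., Dukes, O., Feller, A., and Ogburn, E. L. (2025). Augmented balancing weights as linear regression. *J. R. Stat. Soc. B*.

Chételat, D. and Wells, M. T. (2012). Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. *Ann. Statist.*, 40, 3137–3160.

Donoho, D. L., Gavish, M., and Johnstone, I. M. (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. *Ann. Statist.*, 46, 1742–1778.

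Erdős, L., Schlein, B., and Yau, H.-T. (2009). Local semicircle law and complete delocalization for Wigner random matrices. *Comm. Math. Phys.*, 287, 641–655.

Flury, B. (1984). Common principal components in $k$ groups. *J. Amer. Statist. Assoc.*, 79, 892–898.

Flury, B. (1986). Asymptotic theory for common principal component analysis. *Ann. Statist.*, 14, 418–430.

Fradkin, E. (1986). Critical behavior of disordered degenerate semiconductors II. *Phys. Rev. B*, 33, 3263–3268.

Fröhlich, J. and Pfister, C. (1981). On the absence of spontaneous symmetry breaking and of crystalline ordering in two-dimensional systems. *Comm. Math. Phys.*, 81, 277–298.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis*, 20, 25–46.

Harrow, A. W. (2008). Quantum expanders from any classical Cayley graph expander. *Quantum Inf. Comput.*, 8, 715–721.

Henderson, C. R. (1975). Best linear unbiased estimation and prediction under a selection model. *Biometrics*, 31, 423–447.

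Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.*, 49, 3206–3227.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, 151, 233–264.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Lee, J. O. and Schnelli, K. (2016). Extremal eigenvalues and eigenvectors of deformed Wigner matrices. *Probab. Theory Related Fields*, 164, 165–241.

Loring, T. A. (2015). K-theory and pseudospectra for topological insulators. *Ann. Physics*, 356, 383–416.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19, 385–403.

Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory*, 62, 3992–4002.

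Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Voiculescu, D. (1979). Some results on norm-ideal perturbations of Hilbert space operators. *J. Operator Theory*, 2, 3–37.

Yang, F., Lei, H., Chen, Y., and Du, J.-H. (2026). Risk-calibrated balancing for high-dimensional causal extrapolation. arXiv:2609.34482.

Yekutieli, D., Xiang, D., Wallin, J., and Bogdan, M. (2026). Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *J. Amer. Statist. Assoc.*, 110, 910–922.

# Appendices

**Organisation.** Appendix A proves the results of Sections 2–4, with each supporting lemma placed before its use. Appendix B proves the results of Section 5.

**Notation.** Matrix norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and the trace norm $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. The constants $c,C$ do not depend on $p$, and $Z$ is a standard Gaussian vector. We use four standard facts (Ledoux, 2001; Vershynin, 2018).

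- **(F1)** If $f$ is 1-Lipschitz and $g\sim\mathcal N(0,\Gamma)$, then $\log\mathbb Ee^{\alpha\{f(g)-\mathbb Ef(g)\}}\le\alpha^2\|\Gamma\|_{\rm op}/2$. For a Borel set $A$, $\mathbb P(Z\in A)\,\mathbb P\{\operatorname{dist}(Z,A)>u\}\le e^{-u^2/4}$.
- **(F2)** $\mathbb P(|Z^\top AZ-\operatorname{tr}A|>u)\le2\exp\{-c\min(u^2/\|A\|_F^2,\,u/\|A\|_{\rm op})\}$.
- **(F3)** The singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$.
- **(F4)** $\mathbb E_Pf\le\operatorname{KL}(P\|Q)+\log\mathbb E_Qe^f$.

We also use $\mathbb E(\sqrt X-\sqrt{\mathbb EX})^2\le\operatorname{Var}(X)/\mathbb EX$ for $X\ge0$.

## A Proofs of the Universality and Optimality Results

### A.1 Proof of Proposition 1

Put $R(\gamma;t)=(r^2/p)\|(X_0^c)^\top\gamma-t\|^2+\sigma_0^2\|\gamma\|^2$ and $\|v\|_V^2=R(v;0)$. For normalised $\gamma$, we have $R_n(\gamma)=R(\gamma;\theta)$. Completing the square gives
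$$
R(\gamma;t)=\frac{\sigma_0^2}{n_0}\{1+t^\top(S_0+\lambda_*I)^{-1}t\}+\|\gamma-\gamma[t]\|_V^2,\qquad
\Big\|\frac{X_0^cv}{n_0}\Big\|_V^2=\frac{r^2}{p}v^\top S_0(S_0+\lambda_*I)v. \tag{A.1}
$$
These identities prove (a). With $b=(X_0^c)^\top(\gamma-\gamma[t])$, they also give
$$
R_n(\gamma)-R_n(\gamma[t])=\|\gamma-\gamma[t]\|_V^2+\frac{2r^2}{p}b^\top(t-\theta)\ge\frac{r^2}{p}\{\|b\|^2+2b^\top(t-\theta)\}.
$$
Minimising the right side over multiples $b$ of $u$ proves (b). ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Write $v_Q=P_Qv$.

**Lemma A.1 (Almost commuting rotation).** *Suppose $a_Q\perp b_Q$ and $\|a_Q\|=\|b_Q\|$ for every $Q\in\mathcal Q_L$. There is an orthogonal matrix $O$, measurable in $(a,b)$, such that*
$$
Oa=b,\qquad\operatorname{rank}(O-I)\le2\cdot4^L,\qquad\|O\Sigma_tO^\top-\Sigma_t\|_F^2\le C/L\quad(t=0,1).
$$

*Proof.* By summation, the hypotheses hold for every coarser dyadic square. For $1\le\ell\le L$, set
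$$
J_\ell=\sum_{Q\in\mathcal Q_\ell:\,a_Q\ne0}\frac{b_Qa_Q^\top-a_Qb_Q^\top}{\|a_Q\|^2},\qquad J=\frac1L\sum_{\ell=1}^LJ_\ell,\qquad O=e^{\pi J/2}.
$$
Each $J_\ell$ is antisymmetric, with $J_\ell a=b$ and $J_\ell b=-a$. The same holds for $J$, so $O$ is orthogonal and $Oa=b$. The range of $J$ lies in the span of $\{a_Q,b_Q:Q\in\mathcal Q_L\}$, which gives the rank bound.

For $Q\in\mathcal Q_\ell$, the restriction of $\Sigma_t$ to the range of $P_Q$ is within $C2^{-\ell}$ of a scalar. Hence the commutator $[J_\ell,\Sigma_t]$ has at most $4^\ell$ diagonal blocks, each of rank at most four and operator norm at most $C2^{-\ell}$. For $\ell\le k$,
$$
|\langle[J_\ell,\Sigma_t],[J_k,\Sigma_t]\rangle|\le\|[J_\ell,\Sigma_t]\|_*\,\|[J_k,\Sigma_t]\|_{\rm op}\le C4^\ell2^{-\ell}2^{-k}=C2^{\ell-k}.
$$
Summing over $\ell,k$ gives $\|[J,\Sigma_t]\|_F^2\le C/L$. Differentiating $e^{\alpha J}\Sigma_te^{-\alpha J}$ in $\alpha$ gives $\|O\Sigma_tO^\top-\Sigma_t\|_F\le(\pi/2)\|[J,\Sigma_t]\|_F$. ∎

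This is the step that requires two groups. With three, the count $4^\ell$ becomes $8^\ell$.

*Proof of Theorem 1.* We construct $a$ and $b$ square by square. If $P_Q$ has rank at most one, set $a_Q=b_Q=0$. Otherwise let both have length $(\operatorname{tr}P_Q\Gamma)^{1/2}$. Point $a_Q$ along $\nu_Q$, and point $b_Q$ along the component of $g_Q$ orthogonal to $a_Q$. An undefined direction is replaced by a fixed admissible one.

If $\Delta$ denotes the first term on the right of (2), then $\|\nu-a\|\le\Delta+2^L\|\Gamma\|_{\rm op}^{1/2}$. The component of $g_Q$ along the deterministic vector $a_Q$ has second moment at most $\|\Gamma\|_{\rm op}$. Also $\mathbb E\{\|g_Q\|-(\operatorname{tr}P_Q\Gamma)^{1/2}\}^2\le2\|\Gamma\|_{\rm op}$. Therefore $\mathbb E\|b-g\|^2\le C4^L\|\Gamma\|_{\rm op}$.

Take $O=O(g)$ from Lemma A.1, put $W'=WO^\top$, and let $\bar f(w)=\mathbb Ef(w,g)$. Invariance gives $f(W,a)=f(W',b)$, so
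$$
|f(W,\nu)-\bar f(W)|\le\|\nu-a\|+\|b-g\|+|f(W',g)-\bar f(W')|+|\bar f(W')-\bar f(W)| .
$$

Given $g$, the rows of $W'$ are independent Gaussians with covariances $O\Sigma_tO^\top$. Under the spectral bounds, the divergence between centred Gaussians is at most $C$ times the squared Frobenius distance between their covariances. Thus the law of $(W',g)$ has divergence at most $Cn/L$ from the product law of $(W,g)$. Applying (F1) under the product law, and then (F4), gives
$$
\mathbb E|f(W',g)-\bar f(W')|\le\{2\|\Gamma\|_{\rm op}(Cn/L+\log2)\}^{1/2}.
$$

For an independent copy $g'$ of $g$, invariance gives $\bar f(W')=\mathbb E_{g'}f(W,O^\top g')$. The last term is therefore at most $\mathbb E_{g'}\|(O^\top-I)g'\|\le C2^L\|\Gamma\|_{\rm op}^{1/2}$, by the rank bound. Adding the four estimates proves (2). ∎

*Proof of Corollary 1.* Translate the large square so that all dyadic boundaries are $H$-null. For fixed $L$, the square of the first term in (2) converges to
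$$
\sum_Q\big\{\|\sqrt h\,1_Q\|_{L^2(H)}-\|\psi1_Q\|_{L^2(H)}\big\}^2\le\|\sqrt h-\psi\|_{L^2(H)}^2 .
$$
The second term has upper limit at most $C_\psi/\sqrt L$. Let $L\to\infty$. ∎

### A.3 Proof of Theorem 2

Recall that $C_\Sigma=1$.

**Lemma A.2 (Validation of covariance monomials).** *Fix $a,b$, and let $\widehat T$ be a product of $a$ control and then $b$ treated batch covariances, all independent. Let $\mathcal T$ be a fixed set of at most $\exp(p^{3/2})$ matrices of operator norm at most one. The element $\widetilde T$ of $\mathcal T$ closest to $\widehat T$ satisfies*
$$
\mathbb E\|\widetilde T-\Sigma_0^a\Sigma_1^b\|_F^2\le\min_{T\in\mathcal T}\|T-\Sigma_0^a\Sigma_1^b\|_F^2+o(p),
$$
*uniformly in $\mathcal T$ and in the covariances.*

*Proof.* By (F3), all $a+b$ batch covariances have operator norm at most $C\log p$ with probability tending to one. Telescoping writes $\langle T,\widehat T-\Sigma_0^a\Sigma_1^b\rangle$ as a sum of $a+b$ terms $\langle T',\widehat\Sigma-\Sigma_t\rangle$. In each term, $\widehat\Sigma$ is one batch covariance and $T'$ depends only on $T$ and earlier batches. On the preceding event, $\|T'\|_{\rm op}\le(C\log p)^{a+b}$.

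By (F2), such a term exceeds $p^{7/8}\|T'\|_{\rm op}$ in absolute value with probability at most $2\exp(-cmp^{3/4})$. A union bound gives $\max_T|\langle T,\widehat T-\Sigma_0^a\Sigma_1^b\rangle|=o_P(p)$. The excess loss of $\widetilde T$ is at most four times this maximum, and is never more than $4p$. ∎

*Proof of Theorem 2.* **Step 1: Reduction to the candidate space.** We have $\dim\mathcal K\le D^3\{(D+1)^2+2\}^D=p^{o(1)}$. Let $\Pi$ project onto $S_0\mathcal K$. Since $\Pi$ is independent of the evaluation fold,
$$
\mathbb E\|\Pi(\bar x_{1,\rm E}-\nu_1)\|^2\le p^{o(1)}/m\to0 .
$$
Replacing $\bar x_{1,\rm E}$ by $\nu_1+\Pi(\bar x_{1,\rm E}-\nu_1)$ changes the criterion on $\mathcal A$ by a constant. Normalisation gives $pR_n(\gamma)\ge\sigma_0^2p/n_0\ge c$, so the modified criterion equals $\{1+o_P(1)\}R_n$ uniformly on $\mathcal A$. Hence
$$
R_n(\widehat\gamma)\le\{1+o_P(1)\}\min_{\mathcal A}R_n .
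$$

For an invariant rule $\gamma$, the ratio $\min_{\mathcal A}R_n/R_n(\gamma)$ is unchanged when data and parameters are rotated together. We therefore apply an independent Haar rotation $U$, and from now on regard $\Sigma_0,\Sigma_1,\nu_\Delta$ as random.

**Step 2: A stable stage.** For a random matrix $T$, write $|||T|||^2=p^{-1}\mathbb E\|T\|_F^2$. Put
$$
M_{ab,j}=\mathbb E(\Sigma_0^a\Sigma_1^b\mid\mathcal W_j),\qquad\mathcal E_{ab,j}=|||\Sigma_0^a\Sigma_1^b-M_{ab,j}|||^2 .
$$
The numbers $\mathcal E_{ab,j}\in[0,1]$ are nonincreasing in $j$. Some deterministic $j<D^3$ therefore satisfies
$$
\sum_{a,b\le D}(\mathcal E_{ab,j}-\mathcal E_{ab,j+1})\le(D+1)^2/D^3\to0 .
$$
Fix this $j$ and write $\mathcal W=\mathcal W_j$. We claim that, for fixed $a,b$,
$$
|||\widehat M_{ab,j}-M_{ab,j}|||\to0,\qquad\sup_\xi|||\mathbb E(\Sigma_0^a\Sigma_1^b\mid\mathcal W,\xi)-M_{ab,j}|||\to0, \tag{A.2}
$$
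where $\xi$ ranges over random variables with at most $\exp(p^{3/2})$ values.

For the first claim, round the true eigenvalues to $\omega\in\Omega$. This changes the law of $(U,\mathcal W)$ by divergence $O(p^{-4})$, and the monomial by $O(p^{-3})$ in operator norm. The normalised loss is bounded, so the Bayes rule $M^\omega_{ab,j}$ for the rounded model has true risk at most $\mathcal E_{ab,j}+o(1)$.

Since $\log|\Omega|=O(p\log p)$, Lemma A.2 applied given $(U,\mathcal W)$ yields the same bound for $\widehat M_{ab,j}$. This matrix is $\mathcal W_{j+1}$-measurable, so its risk equals $\mathcal E_{ab,j+1}+|||\widehat M_{ab,j}-M_{ab,j+1}|||^2$. The first claim follows because $|||M_{ab,j+1}-M_{ab,j}|||^2=\mathcal E_{ab,j}-\mathcal E_{ab,j+1}\to0$.

For the second claim, apply Lemma A.2 to the matrices $\mathbb E(\Sigma_0^a\Sigma_1^b\mid\mathcal W,\xi=x)$ indexed by $x$. The selected matrix is $\mathcal W_{j+1}$-measurable. Therefore
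$$
\mathcal E_{ab,j+1}\le\mathcal E_{ab,j}-|||\mathbb E(\Sigma_0^a\Sigma_1^b\mid\mathcal W,\xi)-M_{ab,j}|||^2+o(1),
$$
which proves it.

**Step 3: A Gaussian approximation given the contrasts.** Fix $\delta\in(0,1)$ and a polynomial $\psi$ with $\|\psi-\sqrt h\|_{L^2(H)}\le\delta$. Put $x=(\theta,\epsilon_1)\in\mathbb R^{2p}$ and
$$
\Lambda=\operatorname{diag}\Big\{\frac{\psi(\Sigma_0,\Sigma_1)^2}{p}+\frac{\Sigma_0}{n_0},\ \frac{\Sigma_1}{n_1}\Big\},\qquad\bar\Lambda=\mathbb E(\Lambda\mid\mathcal W)=\operatorname{diag}(A,B).
$$
Let $f(\mathcal W,x)$ be 1-Lipschitz in $x$ and invariant under simultaneous rotation of $\mathcal W,\theta,\epsilon_1$. We claim that, uniformly in $f$,
$$
\big|\mathbb E\{f(\mathcal W,x)-f(\mathcal W,\bar\Lambda^{1/2}Z)\}\big|\le\delta+o(1). \tag{A.3}
$$

Condition on $U$, and treat $\sqrt{n_0}\,e_0$ and $\sqrt{n_1}\,\epsilon_1$ as two further contrasts. Corollary 1 then replaces $x$ by $\Lambda^{1/2}Z$ at cost $\delta+o(1)$.

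It remains to replace $\Lambda$ by $\bar\Lambda$. Both dominate $\tau^2I$, where $\tau^2=c/p$. Set $f_\tau(y)=\mathbb E_Zf(\mathcal W,y+\tau Z)$. Gaussian integration by parts gives
$$
\nabla^2f_\tau=\tau^{-1}\mathbb E_Z(\nabla f\otimes Z),\qquad\nabla^3f_\tau=\tau^{-2}\mathbb E_Z\{\nabla f\otimes(ZZ^\top-I)\}.
$$
By Bessel's inequality, their Frobenius norms are at most $1/\tau$ and $\sqrt2/\tau^2$. Gaussian interpolation gives
$$
\mathbb E\{f(\mathcal W,\Lambda^{1/2}Z)-f(\mathcal W,\bar\Lambda^{1/2}Z)\}=\frac12\int_0^1\mathbb E\langle\Lambda-\bar\Lambda,\nabla^2f_\tau(y_\alpha)\rangle\,d\alpha,
$$
where $y_\alpha\sim\mathcal N\{0,\alpha\Lambda+(1-\alpha)\bar\Lambda-\tau^2I\}$ given $(U,\mathcal W)$.

Let $\xi$ be the point of $(p^{-2}\mathbb Z\cap[-1,1])^{2p}$ nearest to $y_\alpha$. Then $\mathbb E\|y_\alpha-\xi\|=O(p^{-3/2})$ and $\|\Lambda-\bar\Lambda\|_F=O(p^{-1/2})$, so replacing $y_\alpha$ by $\xi$ costs $O(1/p)$. Conditioning on $(\mathcal W,\xi)$ bounds the resulting integrand by
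$$
\tau^{-1}\,\mathbb E\|\mathbb E(\Lambda\mid\mathcal W,\xi)-\bar\Lambda\|_F=O(\sqrt p)\cdot p^{-1}\cdot o(\sqrt p)=o(1).
$$
Here we used (A.2), since the blocks of $p\Lambda$ are bounded combinations of finitely many monomials. This proves (A.3).

**Step 4: Relative entropy.** Let $P_{\mathcal W}$ be the law of $x$ given $\mathcal W$, let $Q_{\mathcal W}=\mathcal N(0,\bar\Lambda)$, and put $l=p^{-1}\log(dP_{\mathcal W}/dQ_{\mathcal W})$. The function $l$ is invariant because $U$ is Haar distributed.

Both laws are mixtures of Gaussians with bounded means and with precision matrices of norm at most $Cp$. The score of a mixture is an average of component scores, so $\|\nabla l(x)\|\le C(1+\|x\|)$, with $C$ independent of $\delta$. Also $\operatorname{tr}\bar\Lambda=\operatorname{tr}\Lambda$ is eventually bounded independently of $\delta$. By (F1), there is a centred ball of radius independent of $\delta$ outside which $(1+\|x\|)^2$ has integral $o(1)$ under both laws.

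Compose $l-l(0)$ with the nearest-point projection onto that ball. The result is invariant and $C$-Lipschitz, so (A.3) applies. Since $\int l\,dQ_{\mathcal W}\le0$,
$$
p^{-1}\mathbb E\operatorname{KL}(P_{\mathcal W}\|Q_{\mathcal W})\le\mathbb E\Big(\int l\,dP_{\mathcal W}-\int l\,dQ_{\mathcal W}\Big)\le C\delta+o(1).
$$

**Step 5: Comparison with an arbitrary rule.** Put $\theta^\circ=A(A+B)^{-1}d$. Under $Q_{\mathcal W}$, the vector $\theta-\theta^\circ$ is centred Gaussian and independent of $d$, with covariance at most $B\preceq I/n_1$. For every unit vector $u=u(\mathcal W,d)$, therefore,
$$
\mathbb E_{Q_{\mathcal W}}\exp[n_1\{u^\top(\theta-\theta^\circ)\}^2/4]\le\sqrt2 .
$$
Step 4 and (F4) give $\mathbb E\{u^\top(\theta-\theta^\circ)\}^2\le C\delta+o(1)$. By Proposition 1(b), uniformly over invariant rules,
$$
p\,\mathbb E\{R_n(\gamma[\theta^\circ])-R_n(\gamma)\}_+\le C\delta+o(1). \tag{A.4}
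$$

**Step 6: Approximation within the candidate space.** Work on the event $\|S_0\|_{\rm op}+\|d\|\le C$, whose probability tends to one. The spectrum of $p(A+B)$ lies in a fixed compact subset of $(0,\infty)$. Truncated Neumann series therefore approximate $(S_0+\lambda_*I)^{-1}A(A+B)^{-1}$ within $\delta$ in operator norm by a polynomial $F$ in $S_0$ and finitely many $M_{ab,j}$. Its degree and coefficients are bounded in $p$.

Let $\widehat F$ be the same polynomial with $\widehat M_{ab,j}$ in place of $M_{ab,j}$. Then $\widehat Fd\in\mathcal K$ for large $p$. The matrix $E=(\widehat F-F)1\{\|S_0\|_{\rm op}\le C\}$ is an equivariant function of $\mathcal W_{j+1}$. It has bounded operator norm, and $|||E|||\to0$ by (A.2).

Apply Corollary 1 to a fixed multiple of $v\mapsto\|Ev\|$, using arbitrarily accurate polynomials. This gives $\|E\nu_\Delta\|=o_P(1)$. Conditional independence gives $\|E(\epsilon_1-e_0)\|=o_P(1)$, so $\|Ed\|=o_P(1)$. By (A.1),
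$$
\min_{\mathcal A}\sqrt{pR_n}\le\sqrt{pR_n(\gamma[\theta^\circ])}+C\delta+o_P(1).
$$
Combine this with Step 1, (A.4) and $pR_n\ge c$. For small $\delta$, the upper limit of the probability in the theorem is at most $C\delta/\varepsilon$. Let $\delta\downarrow0$. ∎

### A.4 Proof of Proposition 2

Let $p/n_1\to\phi$ and $p/n_0\to\phi^2$, with $\phi$ small. Take $\Sigma_0=I$ and $\Sigma_1=I+P$, where $P$ is a projection of rank $\lfloor\phi p\rfloor$. Let $\nu_\Delta$ lie in the range of $P$, with $\|\nu_\Delta\|^2=\phi$. Assumption 2 holds.

Let $\widehat P$ project onto the top $\lfloor\phi p\rfloor$ eigenvectors of the treated sample covariance. By (F3) and the unit spectral gap, $\|\widehat P-P\|_{\rm op}\le C\sqrt\phi$ with probability tending to one. Each term of
$$
\widehat Pd-\theta=-(I-\widehat P)\nu_\Delta+(I-\widehat P)e_0+\widehat P\epsilon_1 \tag{A.5}
$$
therefore has squared norm at most $C\phi^2+o_P(1)$. Also $S_0\succeq I/2$ with probability tending to one. Proposition 1(a) and Theorem 2 give $pR_n(\widehat\gamma)\le C\phi^2+o_P(1)$.

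For the lower bound, apply a Haar rotation. Let $\zeta$ be the difference of the fold means, normalised to unit length, and let $\theta^\perp$ be the component of $\theta$ orthogonal to $d$ and $\zeta$. Since $\Sigma_0=I$, the matrix $X_0^c$ is independent of $(\theta,d,\zeta)$. Given $(X_0^c,d,\zeta)$, which determines $\gamma$, the vector $\theta^\perp$ is thus spherically symmetric in dimension $p-2$. Hence
$$
\|(X_0^c)^\top\gamma-\theta\|^2\ge\|\theta^\perp\|^2-o_P(1).
$$
The vectors $\theta,\epsilon_1,\zeta$ are asymptotically orthogonal, and the first two have squared norms at least $\phi-o_P(1)$. Therefore $\|\theta^\perp\|^2\ge\phi/2-o_P(1)$, and $pR_n(\gamma)\ge r^2\phi/2-o_P(1)$. Choose $\phi$ small. ∎

## B Proofs of the Recovery and Impossibility Results

### B.1 Proof of Theorem 3(a)

Let $\varpi=p^{-1/4}$. Let the independent variables $\xi_j$ equal $\pm1$ with probability $\varpi/2$ each, and zero otherwise. Put $\nu=(\varpi p)^{-1/2}\sum_j\xi_jw_j$, and let $\widehat P$ project onto the sum of the ranges of $\widehat P_j$ over $\xi_j\ne0$.

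Given $\xi$, apply Theorem 1 with $f(W,v)=\|\widehat Pv\|$, $\Gamma=I/p$ and $L=\lfloor\frac14\log_2p\rfloor$. The first term of (2) has second moment at most $4^L/(\varpi p)\to0$, and the second term vanishes. Also $\mathbb E\|\widehat Pg\|^2\le K\varpi\to0$. Hence $\mathbb E\|\widehat P\nu\|\to0$. Since $\mathbb E\|\nu\|^4$ is bounded, $\mathbb E\|\widehat P\nu\|^2\to0$ as well. Averaging over the signs and then the support shows that $\mathbb E\|\widehat P\nu\|^2\ge p^{-1}\sum_j\mathbb E\|\widehat P_jw_j\|^2$. ∎

### B.2 Proof of Theorem 3(b)

Take $(w_j)$ to be the standard basis. Let $\widehat\Sigma_t$ be the covariance matrix of $N=\lceil p/\phi\rceil$ contrasts from group $t$. Constants below are absolute. By (F3), we may work on the event $\max_t\|\widehat\Sigma_t\|_{\rm op}\le C$. The eigenvalue triples $s_j=(s_{0j},s_{1j},s_{2j})$ satisfy
$$
\max_k\sum_{j\ne k}\|s_j-s_k\|^{-\alpha}\le Cp,\qquad\alpha\in\{2,5/2\}. \tag{B.1}
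$$

**Step 1: A quaternionic resolvent.** Let $\mathbf i_0,\mathbf i_1,\mathbf i_2$ be the antisymmetric $4\times4$ matrices representing multiplication by the three imaginary quaternion units. Together with $I_4$ they span a division algebra $\mathbb H$. Each $q\in\mathbb H$ is $|q|$ times an orthogonal matrix. For a deterministic $z\in\mathbb R^3$ and $\eta\ge p^{-1/2}$, put
$$
Y=\sum_{t=0}^2(\widehat\Sigma_t-z_tI)\otimes\mathbf i_t,\qquad G=(Y+\eta I)^{-1},\qquad F=\|G\|_F^2 .
$$
Both $Y$ and $G$ are $p\times p$ arrays of blocks in $\mathbb H$. Since $Y$ is antisymmetric, $G^\top G=GG^\top=(Y^\top Y+\eta^2I)^{-1}$.

A superscript $(j)$ denotes the same object formed without coordinate $j$. The off-diagonal part of block column $j$ of $Y$ is $c_j=\sum_tb_{tj}\otimes\mathbf i_t$. Given the other coordinates of the data, the vectors $b_{tj}$ are independent $\mathcal N(0,s_{tj}\widehat\Sigma_t^{(j)}/N)$. Listing coordinate $j$ first, define
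$$
q_j=\eta I_4+Y_{jj}+c_j^\top G^{(j)}c_j,\qquad v_j=\begin{pmatrix}I_4\\-G^{(j)}c_j\end{pmatrix},\qquad\widetilde v_j=\begin{pmatrix}I_4&c_j^\top G^{(j)}\end{pmatrix},
$$
and $\rho_j=\|G^{(j)}c_j\|_F^2/4$. Then $q_j\in\mathbb H$, and
$$
(Y+\eta I)v_j=\begin{pmatrix}q_j\\0\end{pmatrix},\qquad\widetilde v_j(Y+\eta I)=\begin{pmatrix}q_j&0\end{pmatrix},\qquad v_j^\top v_j=\widetilde v_j\widetilde v_j^\top=(1+\rho_j)I_4 . \tag{B.2}
$$
Block column $j$ of $G$ is $v_jq_j^{-1}$. Therefore
$$
F=4\sum_j(1+\rho_j)|q_j|^{-2},\qquad(1+\rho_j)|q_j|^{-2}\le\eta^{-2}\le p. \tag{B.3}
$$
If $G^{(j)}$ is padded with zeros, $G-G^{(j)}=v_jq_j^{-1}\widetilde v_j$ has rank four and operator norm at most $2/\eta$. In particular, $F^{(j)}\le2F+32p$.

**Step 2: Two estimates.** Let $y_1,y_2,\dots$ be orthonormal eigenvectors of $(Y^{(j)})^\top Y^{(j)}$ in increasing order of eigenvalue, and put
$$
\chi_j=N\max_k\frac1k\sum_{l\le k}\|c_j^\top y_l\|^2,\qquad\Xi=\Big(\frac1p\sum_j\chi_j^5\Big)^{1/5}.
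$$
These quantities do not depend on $\eta$. The corresponding eigenvalues of $(G^{(j)})^\top G^{(j)}$ are nonincreasing, so summation by parts gives
$$
\rho_j\le\chi_jF^{(j)}/N. \tag{B.4}
$$
Each column of $\sqrt Nc_j$ is conditionally Gaussian with bounded covariance. By (F2), the conditional probability of $\chi_j>u$ is at most $C\sum_{k\ge1}e^{-cku}$ for $u\ge C$. Fifth moments are therefore bounded. Each of the events $\{\Xi\le\phi^{-1/2}\}$ and $\{\chi_j\le\phi^{-1/2}\}$ has probability at least $1-C\phi^{5/2}-o(1)$.

Next put $m_t=N^{-1}\sum_{k,l}(\widehat\Sigma_t)_{kl}G_{kl}\in\mathbb H$. Cauchy–Schwarz and the rank bound in Step 1 give
$$
|m_t|\le C\sqrt{pF}/N,\qquad|m_t-m_t^{(j)}|\le C/(N\eta).
$$
The conditional mean of $c_j^\top G^{(j)}c_j$ is $\sum_ts_{tj}\mathbf i_t^\top m_t^{(j)}\mathbf i_t$. Apply (F2) to this quadratic form and to $Y_{jj}$. With probability $1-o(1)$, for all $j$ and all $\eta=2^kp^{-1/2}\le2$ with $k\ge0$,
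$$
\Big|q_j-\eta I_4+\sum_tz_t\mathbf i_t-\sum_ts_{tj}(\mathbf i_t+\mathbf i_t^\top m_t\mathbf i_t)\Big|\le C\log^2p\,\Big(\frac{\sqrt{F+p}}{N}+\frac1{\sqrt N}\Big). \tag{B.5}
$$

**Step 3: Bootstrap.** Assume (B.5) and $\Xi\le\phi^{-1/2}$. Suppose that $F\le4K_0p$ at one of these values of $\eta$, where the constant $K_0$ is chosen below. For small $\phi$, we have $|m_t|\le1/10$. The right side of (B.5) is $o(p^{-1/3})$, which is below the lattice spacing. Thus $|q_j-q_k|\ge\|s_j-s_k\|/2$ for all $j,k$.

If $k$ minimises $|q_k|$, it follows that $|q_j|\ge\|s_j-s_k\|/4$ for $j\ne k$. By (B.1), (B.3), (B.4) and Hölder's inequality,
$$
F\le4p+64\sum_{j\ne k}\frac{1+(8K_0+32)\phi\chi_j}{\|s_j-s_k\|^2}\le C_1p\{1+(8K_0+32)\phi\,\Xi\},
$$
where $C_1\ge4$ is absolute. Take $K_0=2C_1$, and then $\phi$ small. The hypothesis $F\le4K_0p$ now implies $F\le K_0p$.

For $\eta\ge1$, we have $F\le4p$. Halving $\eta$ multiplies $F$ by at most four. By induction, $F\le K_0p$ at $\eta=p^{-1/2}$, and we fix this value of $\eta$ from now on. For each deterministic $z$ and $j$, with probability at least $1-C\phi^{5/2}-o(1)$ uniformly in both,
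$$
F\le K_0p,\qquad\rho_j\le C\sqrt\phi . \tag{B.6}
$$

**Step 4: Choice of $z$.** Fix $j$, and write $\operatorname{Im}q_j\in\mathbb R^3$ for the coefficients of the $\mathbf i_t$ in $q_j$. Each coordinate is a continuous function of a Gaussian vector with full support. Its support is therefore an interval, and its median is unique and continuous in $z$.

The map $z\mapsto z+\operatorname{median}(\operatorname{Im}q_j)$ is also bounded, because $|c_j^\top G^{(j)}c_j|\le\|c_j\|_{\rm op}^2/\eta$. Brouwer's theorem gives a deterministic $z$ at which all three medians vanish.

For two data sets, (B.2) gives
$$
q_j-q_j'=\widetilde v_j(Y-Y')v_j'.
$$
Hence $q_j$ is $C/\sqrt N$-Lipschitz in the underlying standard Gaussian variables on the set $\{\rho_j\le1,\ \max_t\|\widehat\Sigma_t\|_{\rm op}\le C\}$. This set has probability at least $3/4$. Its intersection with the event that a given coordinate of $\operatorname{Im}q_j$ is nonpositive, or nonnegative, has probability at least $1/4$. Applying (F1) to these intersections with $u=\phi^{-1/4}$ gives
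$$
\|\operatorname{Im}q_j\|\le C\phi^{-1/4}N^{-1/2}\le C\phi^{1/4}\eta \tag{B.7}
$$
with probability at least $1-C\phi^{5/2}-o(1)$.

**Step 5: The estimator.** By (B.2), $q_j=v_j^\top(Y+\eta I)v_j$, so its real part is $\eta(1+\rho_j)$. Let $y$ be the first column of $v_j$. Then $\|y\|^2=1+\rho_j$ and $\|Yy\|^2+\eta^2\|y\|^2=|q_j|^2$. On (B.6) and (B.7),
$$
\|Yy\|^2=\|\operatorname{Im}q_j\|^2+\eta^2\rho_j(1+\rho_j)\le C\sqrt\phi\,\eta^2 .
$$

Let $\mathcal V$ be the spectral subspace of $Y^\top Y$ for $[0,\eta^2]$. Then $\dim\mathcal V\le2\eta^2F\le2K_0$ and $\operatorname{dist}(y,\mathcal V)^2\le C\sqrt\phi$. With $\iota=(1,0,0,0)^\top$, we also have $\|y-w_j\otimes\iota\|^2=\rho_j$.

Define $\widehat P_j$ as the projection onto $(I_p\otimes\iota^\top)\mathcal V$, or as zero if $\dim\mathcal V>2K_0$. Rotating the data by $O$ conjugates $Y$ by $O\otimes I_4$, so $\widehat P_j$ is equivariant. The preceding bounds give $\mathbb E\|(I-\widehat P_j)w_j\|^2\le C\sqrt\phi$ for all $j$ and all large $p$. ∎

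### B.3 Proof of Theorem 3(c)

The group $SL_3(\mathbb Z)$ has Kazhdan's property (T) (Bekka et al., 2008). Thus, for a finite generating set, there is a constant $C$ such that, in every orthogonal representation, the distance from a vector to the fixed subspace is at most $C$ times its largest displacement by a generator. Fix $k$ generators, one of which is the identity.

For a prime $\ell$, the group acts doubly transitively on the projective plane over $\mathbb F_\ell$. Let $V_1,\dots,V_k$ be the orthogonal matrices by which the generators act on zero-sum functions. They have size $\ell^2+\ell$, and double transitivity implies that only scalars commute with all of them. Applying property (T) to conjugation gives, for every matrix $T$,
$$
\min_{\alpha\in\mathbb R}\|T-\alpha I\|_F\le C\max_i\|TV_i-V_iT\|_F . \tag{B.8}
$$

Let $p=(k+2)(\ell^2+\ell)$, with blocks indexed by $0,\dots,k+1$. Set
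$$
\Sigma_0=\operatorname{diag}\{I,2I,\dots,(k+2)I\},\qquad\Sigma_1=(2k+1)I+B,
$$
where $B$ is symmetric and its only nonzero upper blocks are $B_{0i}=I$ and $B_{i,k+1}=V_i$ for $1\le i\le k$. Since $\|B\|_{\rm op}\le2k$, both matrices lie between $I$ and $CI$.

For a $p\times p$ matrix $T$, the norm $\|[T,\Sigma_0]\|_F$ controls the off-diagonal blocks. If $T_0,\dots,T_{k+1}$ are the diagonal blocks, their commutator with $B$ has blocks $T_0-T_i$ and $T_iV_i-V_iT_{k+1}$. One $V_i$ is the identity, so (B.8) yields
$$
\min_\alpha\|T-\alpha I\|_F^2\le C\sum_t\|[T,\Sigma_t]\|_F^2 .
$$

Let $\widehat O$ minimise $\sum_t\|\widehat\Sigma_t-O\Sigma_tO^\top\|_F^2$ over orthogonal $O$. To make the choice equivariant, take a measurable minimiser in the Gram–Schmidt frame of the first $p$ control contrasts and transform back. Comparison with $O=I$ gives
$$
\mathbb E\sum_t\|[\widehat O,\Sigma_t]\|_F^2\le4\,\mathbb E\sum_t\|\widehat\Sigma_t-\Sigma_t\|_F^2\le Cp\phi .
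$$
Let $\widehat P_j$ project onto $\widehat Ow_j$. Then
$$
\sum_j\|(I-\widehat P_j)w_j\|^2=\sum_{i\ne j}\widehat O_{ij}^2\le\min_\alpha\|\widehat O-\alpha I\|_F^2,
$$
so the accuracy is at least $1-C\phi$. ∎

### B.4 Proof of Theorem 4

Take $n_0=\lceil p/\phi^2\rceil$, and let every other group have $\lceil p/\phi\rceil+1$ units. Set all means other than $\nu_1$ to zero. For $a\ge1$ and $\varpi=e^{-a^2}$, draw
$$
\nu_1=(2n_1)^{-1/2}\sum_j\xi_jw_j,
$$
where the independent $\xi_j$ equal $\pm a$ with probability $\varpi/2$ each, and zero otherwise. Constants below do not depend on $a$ or $\phi$.

**Step 1: Lower bound for any one rule.** At most $2n_1$ treated vectors are observed, and $\Sigma_1\succeq I$. All the data can therefore be simulated from $y=\xi+Z$. With $\varphi$ the standard normal density,
$$
\mathbb E\{\mathbb E(\xi_j\mid y_j)^2\}=\int\frac{\varpi^2a^2e^{-a^2}\sinh^2(ay)}{1-\varpi+\varpi e^{-a^2/2}\cosh(ay)}\,\varphi(y)\,dy\le\frac{\varpi^2a^2\sinh(a^2)}{1-\varpi}=\frac{\varpi a^2(1+\varpi)}2 .
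$$
Hence $\mathbb E\operatorname{Var}(\xi_j\mid y_j)\ge\varpi a^2/4$.

Regard $X_0^\top\gamma$ as an estimate of $\nu_1$. Clipping the implied estimates of the $\xi_j$ to $[-a,a]$ can only reduce its error. Given $y$ and the simulation randomness, the squared coordinate errors are independent and bounded, with means at least $\operatorname{Var}(\xi_j\mid y_j)$. Chebyshev's inequality and the law of large numbers give
$$
\mathbb P\{n_1R_n(\gamma)\ge r^2\varpi a^2/9\}\to1 . \tag{B.9}
$$

**Step 2: An invariant rule for each shift.** Take the axis estimator from Theorem 3. Let $\widehat P$ project onto the sum of the ranges of $\widehat P_j$ over the support of $\xi$. For each fixed $\xi$, the rule $\gamma'=\gamma[\widehat Pd]$ is invariant.

The projection $\widehat P$ is independent of $e_0$, $\epsilon_1$ and the signs of $\xi$, and its expected rank is at most $K\varpi p$. Applying (A.5) and averaging over the prior gives
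$$
\mathbb E\|\widehat Pd-\theta\|^2\le\frac{Cp}{n_1}\big(\varpi a^2\sqrt\phi+\phi+\varpi\big).
$$
Moreover, $\mathbb E\|\theta\|^2\le C$, and $S_0\succeq I/2$ with probability tending to one. By Proposition 1(a) and Markov's inequality, with probability at least $0.9-o(1)$,
$$
n_1R_n(\gamma')\le C\big(\varpi a^2\sqrt\phi+\phi+\varpi\big). \tag{B.10}
$$

**Step 3: Choice of the shift.** Take $a$ large and then $\phi$ small. By (B.9) and (B.10), the event $R_n(\gamma)\ge\kappa R_n(\gamma')$ has prior-averaged probability at least $0.8$ for large $p$.

Under the prior, $\|\nu_1\|^2\to\varpi a^2\phi/2$ in probability. In the three-group setting, the spectral measure of $\nu_1$ for the first two groups also converges in probability to $(\varpi a^2\phi/2)H$, where $H$ is uniform on $[1,2]^2$. Restrict to sets of shifts, of prior probability tending to one, on which these convergences are uniform. Each such set eventually contains a shift for which the event has conditional probability at least $1/2$. These shifts prove the theorem. ∎
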